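# Exact line search does not improve the exponent 2/3 of a large-update interior-point algorithm with a trigonometric kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zhang proved an $O(n^{2/3}\log(n/\varepsilon))$ iteration bound for a large-update interior-point algorithm with a trigonometric kernel function. We prove matching lower bounds for this algorithm with exact line search. Fix the update parameter, let the threshold $\tau$ be proportional to $n$, and let $n$ be large. There is a linear optimization problem with real data on which the algorithm, started at $x=s=e$, spends $\Omega(n^{2/3})$ iterations on one barrier update. If the start may be any strictly feasible point with barrier value at most $\tau$, the whole bound is attained up to a constant factor for $\exp(-n^{1/7})\le\varepsilon\le1$. Analogous results, with exponent $(q+1)/(2q)$, hold for a class of kernel functions of barrier degree $q>1$.

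**Keywords:** Linear optimization; Kernel function; Interior-point algorithm; Large-update; Exact line search; Lower bound

## 1. Introduction

Small-update interior-point methods (IPMs) solve a linear optimization (LO) problem with $n$ variables in $O(\sqrt n\log(n/\varepsilon))$ iterations. The bounds for large-update methods are weaker. Peng et al. [8] and Bai et al. [3] narrowed the gap by means of kernel functions, obtaining $O(n^{(q+1)/(2q)}\log(n/\varepsilon))$ for kernels of fixed barrier degree $q$. For trigonometric kernels, El Ghami et al. [5] obtained the exponent $3/4$. Peyghami et al. [9] and then Li and Zhang [6] reached $2/3$.

These analyses use a cautious default step. It is therefore natural to ask whether the exponent drops when the barrier function is minimized exactly along each direction.

The published lower bounds known to us do not answer this question. Anstreicher [2] and Powell [10] studied line searches in Karmarkar's algorithm. Todd and Ye [11] showed that long-step primal–dual methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza et al. [4] and Allamigeon et al. [1] constructed central paths with many turns. Such turns also obstruct small-update methods, so they cannot account for more than $O(\sqrt n)$ iterations per constant reduction of the gap.

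We show that exact line search leaves the exponent unchanged. For the kernel of [6], a fixed update parameter and a threshold $\tau$ proportional to $n$, one update can cost $\Omega(n^{2/3})$ iterations from the start $x=s=e$. From a suitable start with barrier value at most $\tau$, every update can cost that much, provided $\exp(-n^{1/7})\le\varepsilon\le1$. No logarithmic factor is lost. As is common in worst-case analysis (compare [2,11]), we choose the iterates first and the problem afterwards.

Section 2 contains notation and two tools, and Section 3 states the algorithm. Section 4 treats the kernel functions. The construction and the lower bounds are in Section 5.

## 2. Preliminaries

We consider the pair

$$(P)\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A$ has $n$ columns and full row rank. Operations on vectors are componentwise, and $e$ is the all-one vector.

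A kernel function is a $C^2$ function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$. Put

$$v=\sqrt{xs/\mu},\qquad \Psi=\sum_i\psi(v_i),\qquad \Phi(w)=\psi(\sqrt w),\qquad g(w)=-2w\Phi'(w).$$

The search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu\, g(xs/\mu). \tag{1}$$

With $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$, the last equation reads $d_x+d_s=-\psi'(v)$.

Step $k$ leads from time $k-1$ to time $k$, with step size $\alpha_k$ and barrier parameter $\mu_k$. Write $w^k=x^ks^k$ and $\gamma_k(w)=\alpha_k\mu_k\,g(w/\mu_k)$. The last equation of (1) becomes

$$s^{k-1}x^k+x^{k-1}s^k=2w^{k-1}+\gamma_k(w^{k-1}). \tag{2}$$

**Lemma 2.1.** *Let positive vectors $x^k,s^k$ ($k_0\le k\le K$) satisfy (2), and let $(x^k-x^{k_0})^T(s^l-s^{k_0})=0$ for all $k,l$. Then they are strictly feasible for some LO problem, and step $k$ is $\alpha_k$ times its search direction.*

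**Proof.** Let the rows of $A$ be a basis of the span of the vectors $s^l-s^{k_0}$. Put $b=Ax^{k_0}$ and $c=s^{k_0}$. All the points are feasible, and the $k$th increment divided by $\alpha_k$ solves (1). □

**Lemma 2.2** (Poincaré–Miranda [7]). *Let $f:[0,1]^p\to\mathbb R^p$ be continuous. Suppose that each $f_j$ is positive on one of the faces $\{z_j=0\}$, $\{z_j=1\}$ and negative on the other. Then $f$ has a zero.*

## 3. The primal–dual algorithm with exact line search

Fig. 1 shows the method of [6] with the step size made specific.

```
Algorithm 1
Input: a kernel ψ; τ > 0; 0 < θ < 1; ε > 0;
       a strictly feasible (x, y, s) with Ψ ≤ τ for μ = 1.
μ := 1;
while nμ > ε do
   μ := (1 − θ)μ;
   while Ψ > τ do
      solve (1);
      choose α > 0 minimizing Ψ subject to x + αΔx > 0, s + αΔs > 0;
      (x, y, s) := (x, y, s) + α(Δx, Δy, Δs);
```

**Fig. 1.** The algorithm. $\Psi$ is always evaluated at the current $x,s,\mu$.

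**Remark 1.** In [6] the start is $x=s=e$ and $\alpha\le1$. All steps constructed below are smaller than 1, so the restriction on $\alpha$ makes no difference.

## 4. The kernel functions and their properties

The lower bounds apply to every kernel function that satisfies, for some $q>1$:

- (K1) $t\psi''(t)\ge\psi'(t)$ for $t>0$;
- (K2) $-\psi'(t)=\Theta(t^{-q})$ as $t\to0$;
- (K3) $\psi'(t)=O(t)$ as $t\to\infty$.

One example is $(t^2-1)/2+(t^{1-q}-1)/(q-1)$. The kernel of Li and Zhang is

$$\psi(t)=\frac{(t-1)^2}{2t}+\frac{(t-1)^2}{2}+\frac18\tan^2h(t),\qquad h(t)=\frac{\pi(1-t)}{4t+2}. \tag{3}$$

**Lemma 4.1.** *The kernel (3) satisfies (K1)–(K3) with $q=3$. Moreover, $4/5\le\psi''(t)=O(1+t^{-4})$.*

**Proof.** Let $\phi=\frac18\tan^2h$. Then

$$\psi''=1+t^{-3}+\phi'',\qquad t\psi''-\psi'=\tfrac12+\tfrac32t^{-2}+t\phi''-\phi'.$$

For $t\le1$ we have $\phi'\le0\le\phi''$. For $t\ge1$ we have $|\tan h|\le1$, which gives $0\le\phi'\le3\pi/(16t^2)$ and $\phi''\ge-3\pi/(8t^3)$. This proves (K1), (K3) and $\psi''\ge4/5$. The remaining claims follow from $\tan h(t)\sim2/(3\pi t)$ as $t\to0$. □

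The inequality $\psi''>1$ in [6, Lemma 4.2(i)] fails slightly for large $t$, since $t^3(\psi''-1)\to1-3\pi/8<0$. This does not affect the bound of [6]. We recall the standard argument in the form we need.

**Lemma 4.2** (cf. [3,6]). *For the kernel (3), fixed $\theta$ and $1\le\tau=O(n)$, Algorithm 1 makes $O(n^{2/3})$ inner iterations per update.*

**Proof.** Let $\delta=\|\psi'(v)\|$ in an inner iteration. Lemma 4.1 gives $\delta^2\ge\Psi>1$ and $v_i=\Omega(\delta^{-1/3})$. Also $\|d_x\|^2+\|d_s\|^2=\delta^2$.

By [6, Lemma 4.2(ii)], $t\psi''+\psi'>0$, so $\psi(\sqrt{t_1t_2})\le(\psi(t_1)+\psi(t_2))/2$. Take $\alpha$ to be a small multiple of $\delta^{-4/3}$. By Taylor's formula, $\Psi$ decreases by at least $\alpha\delta^2/2-O(\alpha^2\delta^{10/3})=\Omega(\Psi^{1/3})$. Exact line search does at least as well. Finally, $\Psi=O(n)$ after an update, because $\psi(t/\sqrt{1-\theta})=O(1+\psi(t))$. □

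To recognize an exact line search step, write $\dot x=x^k-x^{k-1}$, $\dot s=s^k-s^{k-1}$ and

$$T_k=\sum_i\Phi'(w_i^k/\mu_k)(x_i^k\dot s_i+s_i^k\dot x_i),\qquad T_k'=\sum_i\Phi'(w_i^k/\mu_k)\,\dot x_i\dot s_i .$$

**Lemma 4.3.** *Assume (K1). If $T_k=0$ and $T_k'>0$, then $(x^k,s^k)$ is the unique minimizer of $\Psi$ among the positive points $(x^k+\lambda\dot x,\ s^k+\lambda\dot s)$.*

**Proof.** Condition (K1) says that $\Phi$ is convex. Its tangent inequality gives $\Psi(\lambda)\ge\Psi(0)+(\lambda T_k+\lambda^2T_k')/\mu_k$. □

## 5. The construction and the worst-case complexity

The idea is as follows. Most coordinates form a *bulk* on which $\Psi$ falls at a rate of order $n$. The line search therefore continues until a small group of coordinates, called a *cell*, almost reaches the boundary. In the next step the barrier term throws this cell back and produces a large positive sum of products $\Delta x_i\Delta s_i$.

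Since $\Delta x^T\Delta s=0$, this sum can pay for negative products elsewhere. We use it to push the next cell to the boundary, and to *drain* the products $x_is_i$ of later cells.

### 5.1. Parameters and step sizes

Fix a kernel satisfying (K1)–(K3), and fix $\theta\in(0,1)$. Put

$$r=\frac{q-1}2,\qquad \beta=\frac1{1+r},\qquad \kappa=\frac{\beta(1-\beta)}{2-\beta}=\frac{q-1}{q(q+1)}.$$

The run will consist of $R$ periods, in each of which $\mu$ is constant. We treat two cases together.

*Case A.* Here $\tau=\tau_0n$ with fixed $\tau_0>0$, or $\tau=o(n)$ and we put $\tau_0=0$. Let $\bar\mu$ be the largest $(1-\theta)^j$, $j\ge1$, with $\Phi(1/\bar\mu)>\tau_0$. Put $w_+=1/\bar\mu$, and fix $w_-\in(1,w_+)$ with $\Phi(w_-)>\tau_0$. There is one period, with $\mu=\bar\mu$.

*Case B.* Here $\tau=\tau_0n$ with fixed $\tau_0>0$, and $R=o(n^\kappa)$. Period $j=0,\dots,R-1$ has $\mu=(1-\theta)^j$. Let $w_\tau>1$ solve $\Phi(w_\tau)=\tau_0$. With a large constant $L$, define $w_\pm$ by

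$$w_-=(1-\theta)w_+,\qquad w_\tau=w_-+\frac{w_+-w_-}{54L}.$$

We choose large constants $M_0,L,M_1,M_2,H$ in this order, with $L\ge81$ a power of 3, and then take $n$ large. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\psi,\theta,\tau_0,M_0$. A subscript $L$ allows further dependence on $L,M_1,M_2$. A term $o(1)$ can be made uniformly small by these choices.

Let $N$ be the largest power of 3 with $HN^{2-\beta}\le n$, and let $N_0=N/(27L)$. Then

$$RN(n/N)^{1-\beta}\le Rn^{1-\kappa}=o(n). \tag{4}$$

Fix $a<1$ and $c_0>0$ with

$$a(2-\beta)>1,\qquad \frac{1+\beta}{a}\le1+\beta+(1-\beta)^2,\qquad 2c_0\sum_{j\ge1}3^{(a-1)j}=\frac14. \tag{5}$$

Define the $(1/L)$-Lipschitz function $\ell=\min\{N_0,\max\{1,\ell_*/L\}\}$, where

$$\ell_*(t)=\max\Big\{2LN_0-\operatorname{dist}(t,N\mathbb Z),\ \max_{3\le3^j\le N_0}\big(c_03^{aj}-\operatorname{dist}(t,3^j\mathbb Z)\big)\Big\}.$$

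A triadic interval has the form $[i3^j,(i+1)3^j)$ with integers $i,j\ge0$. Partition $[0,RN)$ into the maximal triadic intervals $I$ with $|I|\le\inf_I\ell$. Call them $I_k=[t_{k-1},t_k)$, $k=1,\dots,K$. Step $k$ belongs to period $j$ if $I_k\subset[jN,(j+1)N)$.

A *node* is a triadic interval $I$ that contains some $I_k$ and has $3\le|I|<N_0$. For a node $I$, let $k(I)$ be the index with $\min I-L|I|\in I_{k(I)}$.

**Lemma 5.1.**

*(i) On the closure of $I_k$ we have $|I_k|\le\ell\le4|I_k|$. Hence $|I_{k+1}|\asymp|I_k|$.*

*(ii) Each period has at least $N/2$ steps. Its first $L$ and last $L$ intervals have length $N_0$.*

*(iii) If $I$ is a node and $k=k(I)$, then $|I|^a\lesssim_L|I_k|$ and $|I_k|,|I_{k+1}|\le7|I|$. Step $k$ lies in the period of $I$ and is not among its first three steps.*

**Proof.** (i) If $|I_k|<N_0$, maximality gives a point of the parent interval at which $\ell<3|I_k|$. Now use the Lipschitz bound.

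(ii) Within a period, the set $\{\ell>1\}$ has measure at most $4LN_0+N/4<N/2$. The rest is covered by intervals of length 1. Within distance $LN_0$ of $N\mathbb Z$ we have $\ell=N_0$.

(iii) The point $\min I-L|I|$ is a multiple of $|I|$, so $\ell\ge c_0|I|^a/L$ there. By (i), $\ell\le4|I|$ somewhere on $I$. Hence $\ell\le7|I|$ within distance $2L|I|$ of $I$. The last claim follows from (ii) and $|I|\le N_0/3$. □

A bulk coordinate has $s=1$ and $x=x_B^k$. In each period, $x_B/\mu$ decreases from $w_+$ to $w_-$, linearly in the position $t_k$. We *define* $\alpha_k$ by $x_B^k=x_B^{k-1}+\gamma_k(x_B^{k-1})$. Thus the bulk satisfies (2), and

$$\alpha_k\asymp|I_k|/N\lesssim1/L .$$

Append two auxiliary steps $K+1,K+2$ with the same $\alpha$ and $\mu$ as step $K$. Put

$$\omega_k=\mu_k\alpha_k^\beta,\qquad \bar Y_k=(n\alpha_k^{1-\beta}/N)^{1-\beta}.$$

These quantities change by bounded factors from one step to the next, and

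$$(H|I_k|^{1-\beta})^{1-\beta}\lesssim\bar Y_k\le(n/N)^{1-\beta},\qquad N\omega_k\bar Y_k^{1+1/r}=\alpha_k\mu_kn. \tag{6}$$

By (K2), for $w\le\mu_k/2$,

$$\gamma_k(w)\asymp\omega_k(\omega_k/w)^r,\qquad -\Phi'(w/\mu_k)\asymp\alpha_k^{-1}(\omega_k/w)^{1+r}. \tag{7}$$

By (K2) and (K3), for all $w>0$,

$$|\gamma_k(w)|\lesssim\omega_k(\omega_k/w)^r+\alpha_kw,\qquad |\Phi'(w/\mu_k)|\lesssim\alpha_k^{-1}(\omega_k/w)^{1+r}+1. \tag{8}$$

### 5.2. Working coordinates

The *working coordinates* are the triples $(t,i,\nu)$ of integers with $0\le t<RN$, $1\le i\le5$ and $1\le\nu\le3$. They start at $(x,s)=(x_B^0,1)$ and take part in two kinds of *events*.

- The *drain* of a node $I$ involves all coordinates with $t\in I$. It occupies steps $k(I)$ and $k(I)+1$, and it is *open* at time $k(I)$.
- *Cell* $k$, for $1\le k\le K$, involves all coordinates with $t\in I_k$. It occupies steps $k,k+1,k+2$, and it is open at times $k$ and $k+1$.

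In every other step a coordinate is *idle*: $s=1$ and $x^k=x^{k-1}+\gamma_k(x^{k-1})$. This satisfies (2).

By Lemma 5.1(iii), the drain of $I$ lies between the positions $\min I-(L+7)|I|$ and $\min I-(L-14)|I|$. A coordinate therefore meets its drains in order of decreasing length, and then its cell, all in one period. The idle stretch between the drain of $I$ and the next event has length $\asymp L|I|$.

All coordinates of an event will leave it with $s=1$ and a common value of $x$, the *output*. Since the intervals are nested, they also enter it with a common value, the *input*.

The events depend on unknowns that range over closed intervals. We say that an equation *changes sign in* an unknown if the difference of its two sides is positive at one end of that unknown's interval and negative at the other, whatever the values of the other unknowns. All estimates below hold for all values of the unknowns.

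**Lemma 5.2.** *Let a coordinate be idle in steps $j+1,\dots,k$, with $x^j\gtrsim\omega_j$. Then:*

*(i) $(x^k/\mu_k)^{1+r}\gtrsim\min\{1,(t_k-t_{j-1})/N\}$, and in particular $x^k\gtrsim\omega_k$;*

*(ii) if $\mu_j=\mu_k$, then $(x^k/\mu_k)^{1+r}\lesssim(x^j/\mu_j)^{1+r}+(t_k-t_j)/N$;*

*(iii) $x^k/\mu_k\lesssim1+x^j/\mu_j$.*

**Proof.** An idle step sends $w=x/\mu$ to $w+\alpha g(w)$, and an update of $\mu$ increases $w$. If $w\le1/2$, the step increases $w^{1+r}$ by at least a constant times $\alpha$. If $w\ge1/2$, the new value is also at least $1/2$, since $\alpha\lesssim1/L$. This proves (i).

If $w\le1$, then $\alpha g(w)\lesssim\alpha w^{-r}\lesssim w$ by (i), so $w^{1+r}$ increases by $O(\alpha)$. If $w>1$, it decreases. This proves (ii).

The step multiplies $x$ by $1-2\alpha\Phi'(x/\mu)$, which is nonincreasing in $x$. So $x/x_B$ does not increase when $x\ge x_B$. When $x<x_B$, the new value is $O(\mu)$ by (8) and (i). This proves (iii). □

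### 5.3. Drains

Consider the drain of $I$, with $k=k(I)$ and input $x$. Its unknown is $d\in[\omega_k/M_0,\,M_0\omega_k]$. The *label* of $(t,i,\nu)$ is "marked" if $t$ lies in the $\nu$th third of $I$, and "unmarked" otherwise.

At time $k$ the marked coordinates equal $(d,\sigma)$ and the others equal $(\xi,\sigma')$, where

$$d+x\sigma=\xi+x\sigma'=2x+\gamma_k(x),\qquad \sigma+2\sigma'=3.$$

Thus (2) holds in step $k$, and $s$ has mean 1. Define the output to be $f(d,\sigma)$, where

$$f(d,\sigma)=\frac{(2\sigma-1)d+\gamma_{k+1}(d\sigma)}{\sigma}.$$

Then (2) holds in step $k+1$ if and only if

$$f(d,\sigma)=f(\xi,\sigma'). \tag{9}$$

**Lemma 5.3.** *An event on an interval $I$ with first step $k$ has input $x\asymp\mu_k(L|I|/N)^\beta$. Consequently*

$$\omega_k=o(x),\qquad \gamma_k(w),\ \gamma_{k+1}(w)=o(\omega_k)\quad\text{for }w\asymp x. \tag{10}$$

*Every drain has positive values and output $\asymp\omega_k$, and (9) changes sign in $d$. If $x_I$ denotes the input of the drain of $I$, then*

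$$\sum_{k(I)=k}|I|\,x_I\lesssim_LH^{\beta-1}|I_k|\,\omega_k\bar Y_k. \tag{11}$$

**Proof.** We use induction along the events of a coordinate. Its first event has $|I|\ge N_0/3$ and input $x_B^{k-1}\asymp\mu_k$, as claimed. Any later event follows the drain of a node of length $|I|$ or $3|I|$. That drain has output $\lesssim\mu_k(|I|/N)^\beta$, and the idle stretch after it has length $\asymp L|I|$. Lemma 5.2(i),(ii) gives the estimate for the input. Since $|I_k|\le7|I|$, we get $L^\beta\omega_k\lesssim x\lesssim\mu_k$, and (10) follows from (8).

In a drain we therefore have $\sigma=2+o(1)$, $\sigma'=\frac12+o(1)$ and $\xi=(\frac32+o(1))x$. Also $2\sigma'-1=(d-\gamma_k(x))/x$. Hence

$$f(d,\sigma)=\tfrac32d+\tfrac12\gamma_{k+1}(d\sigma)+o(\omega_k),\qquad f(\xi,\sigma')=3d+o(\omega_k).$$

By (7), the output is $\asymp\omega_k$. For large $M_0$, the first expression is the larger at $d=\omega_k/M_0$ and the smaller at $d=M_0\omega_k$.

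By Lemma 5.1(iii), at most seven nodes of each length have $k(I)=k$, and their lengths are $\lesssim_L|I_k|^{1/a}$. So the sum in (11) is $\lesssim_L\mu_kN^{-\beta}|I_k|^{(1+\beta)/a}$. Now apply (5) and (6). □

### 5.4. Cells

In cell $k$, the label of $(t,i,\nu)$ is $i$. Each label occurs $m=3|I_k|$ times. Write $\omega=\omega_k$. The input satisfies $x\asymp L^\beta\omega$.

The first eight unknowns are

$$Y\in[M_2^{-1},M_2]\,\bar Y_k,\qquad \rho_1,\rho_3\in[\tfrac14,1],$$

$$d_1,d_2\in[M_1^{-1},M_1]\,\omega Y^{-1/r},\qquad d_3,d_4,d_5\in[M_1^{-1},M_1]\,Y^{-\beta}.$$

By (6), $Y$ is large when $H$ is large. The output is $X=\omega Y$.

At time $k$, label $i$ has the value $(\xi_i,\sigma_i)$ determined by

$$\xi_i+x\sigma_i=2x+\gamma_k(x),\qquad \xi_1=d_1,\quad \xi_2=d_2,\quad \sigma_3=d_3,\quad \sigma_4=d_4,\quad \sum_i\sigma_i=5.$$

Thus (2) holds in step $k$. By (10),

$$(\sigma_i)=(2,2,0,0,1)+o(1),\qquad (\xi_i/x)=(0,0,2,2,1)+o(1). \tag{12}$$

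At time $k+1$, label $i$ has the value $(\xi_i',\sigma_i')$. Put

$$\rho_2=3-\rho_1-d_5,\quad \rho_4=3-\rho_3-d_5,\quad \sigma_i'=\frac{1+\rho_i}2\ \ (i\le4),\quad \sigma_5'=d_5,$$

so that $\sum_i\sigma_i'=5$. The last four unknowns are

$$\xi_i'\in[0.99,\,1.01]\,\sigma_i'X/\rho_i\qquad(i\le4).$$

Define $\xi_5'$ by (2) for step $k+1$. Then $\xi_5'=(2+o(1))x$. All these values are positive.

The remaining instances of (2) are

$$\sigma_i\xi_i'+\xi_i(\sigma_i'-2\sigma_i)=\gamma_{k+1}(\xi_i\sigma_i)\qquad(i\le4), \tag{13}$$

$$\sigma_i'X+\xi_i'(1-2\sigma_i')=\gamma_{k+2}(\xi_i'\sigma_i')\qquad(i\le5). \tag{14}$$

**Lemma 5.4.** *For $i\le4$, equation (13) changes sign in $d_i$ and (14) changes sign in $\xi_i'$. For $i=5$, equation (14) changes sign in $d_5$.*

**Proof.** Let $\chi\in[M_1^{-1},M_1]$ be the factor in the definition of $d_i$. For $i=1,2$, the left side of (13) is $\asymp\omega Y$. By (7), its right side is $\asymp\chi^{-r}\omega Y$.

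In (13) with $i=3,4$, and in (14) with $i=5$, the left side is $\asymp\chi\omega Y^{1-\beta}$. The right side is $\asymp\chi^{-r}L^{-\beta r}\omega Y^{1-\beta}$. For large $H$ these implied constants do not depend on $M_1$ or $M_2$. So a large $M_1$ gives the sign changes.

For $i\le4$, the left side of (14) equals $\pm0.01\sigma_i'X$ at the ends of the interval of $\xi_i'$. The right side is $o(X)$ by (8). □

### 5.5. The starter

In Case A we add *starter coordinates* that set the first cell in motion. They begin at $(1,1)$, reach $xs=\bar\mu$ at time 3, and then stay fixed. Staying fixed satisfies (2) because $g(1)=0$. Put

$$G^*_{kl}=\sum_{\text{starter}}(x^k-x^3)(s^l-s^3),\qquad \eta=-\gamma_1(1)/2\asymp1/L.$$

In Case B there is no starter, and $G^*=0$.

**Lemma 5.5.** *There are $O(L^2N)$ starter coordinates with bounded positive values, depending continuously on an unknown $u_1\in[0,2\eta]$, that satisfy (2) and $G^*_{0l}+G^*_{l0}=0$ for all $l$. Moreover, $G^*_{11}\gtrsim N$ at $u_1=0$, and $G^*_{11}<0$ at $u_1=2\eta$.*

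**Proof.** Write $x=z+u$ and $s=z-u$. Then $(z_0,u_0)=(1,0)$, and (2) reads

$$z_{k-1}z_k=u_{k-1}u_k+w_{k-1}+\tfrac12\gamma_k(w_{k-1}),\qquad w_k=z_k^2-u_k^2 .$$

Hence the $u_k$ determine the $z_k$, and $z_1=1-\eta$. Use $\lambda L^2N$ coordinates with values $(z_k,u_k)$ and $L^2N$ coordinates with values $(\tilde z_k,\tilde u_k)$. We impose the five equations $w_3=\tilde w_3=\bar\mu$ and

$$E_k:=\lambda[(z_3-1)(z_k-1)-u_3u_k]+(\tilde z_3-1)(\tilde z_k-1)-\tilde u_3\tilde u_k=0\qquad(k=1,2,3).$$

We solve them for $\tilde u_1,u_2,u_3,\tilde u_2,\tilde u_3$, with $\alpha_1,\alpha_2,\alpha_3,u_1,\lambda$ as parameters.

Let $\zeta=\sqrt{\bar\mu}$ and $\lambda_0=(1+\zeta)/(1-\zeta)$. For $\alpha_1=\alpha_2=\alpha_3=u_1=0$ and $\lambda=\lambda_0$, a solution is

$$\tilde u_1=\tilde u_2=u_3=0,\qquad u_2=\sqrt{1-\zeta},\qquad \tilde u_3=\sqrt{1-\zeta^2}.$$

Here $z_3=\zeta$, every other $z$-value is 1, and all $x,s$ are positive.

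The Jacobian at this solution is nonsingular. Indeed, consider a vector in its kernel.

1. Equation $E_1$ gives $\mathrm d\tilde u_1=0$. Also $\mathrm dz_2=\mathrm d\tilde z_2=0$.
2. The equation for $w_3$ gives $\mathrm dz_3=0$, and then $E_3$ gives $\mathrm d\tilde u_3=0$.
3. The equation for $\tilde w_3$ gives $0=\mathrm d\tilde z_3=\tilde u_3\,\mathrm d\tilde u_2$.
4. Equation $E_2$ gives $\mathrm du_3=0$. Finally, $0=\mathrm dz_3=-2u_2\,\mathrm du_2$.

For large $L$, the implicit function theorem therefore applies to the actual step sizes, to all $u_1\in[0,2\eta]$ and to $\lambda=\lfloor\lambda_0L^2N\rfloor/(L^2N)$.

The equations $E_k=0$ say that the displacement from time 0 to time 3 is orthogonal to every displacement, for the form $\sum(z^2-u^2)$. This gives $G^*_{0l}+G^*_{l0}=0$ and

$$G^*_{11}=L^2N\,[\lambda(\eta^2-u_1^2)+\eta^2-\tilde u_1^2].$$

Equation $E_1$ yields $\tilde u_1^2=(\lambda+o(1))\eta^2$. So $G^*_{11}=L^2N[(1+o(1))\eta^2-\lambda u_1^2]$, and $\lambda>1$. □

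### 5.6. Orthogonality

Give every working and starter coordinate a *twin* whose $x$ and $s$ are interchanged. Equation (2) is symmetric in $x$ and $s$, so twins impose no new equations. Fill up to $n$ coordinates with the bulk. By (4), the bulk has $n-o(n)$ coordinates.

Summing without twins, put

$$G_{kl}=G^*_{kl}+\sum_{\text{working}}x^k(s^l-1),\qquad S_{kl}=G_{kl}+G_{lk}.$$

For the full vectors in $\mathbb R^n$ we then have

$$(x^k-x^j)^T(s^l-s^j)=S_{kl}-S_{kj}-S_{jl}+S_{jj}. \tag{15}$$

**Lemma 5.6.** *Only events open at both times $k$ and $l$ contribute to $G_{kl}-G^*_{kl}$. Hence $S_{kl}=0$ if $|k-l|\ge2$ or $kl=0$.*

**Proof.** We have $s^l=1$ outside the events open at time $l$. Let $E$ be open at time $l$ but not at time $k$. On $E$, the value $s^l-1$ depends only on the label, and it has mean zero for each fixed $t$.

If the coordinates with a given $t$ lie in no event open at time $k$, they share one value $x^k$. Their contribution is zero.

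The other coordinates of $E$ split into sets $E\cap E'$, with $E'$ open at time $k$. On such a set, $x^k$ depends only on the label in $E'$. It suffices to show that the two labels are independent under the uniform distribution on $E\cap E'$.

For a cell and a drain this is clear, since one label depends on $i$ and the other on $(t,\nu)$. For two drains the nodes are strictly nested. On the smaller node, the label of the larger drain depends only on $\nu$. For each $\nu$, the smaller drain marks exactly one third of the coordinates.

The second claim now follows from Lemma 5.5 and the fact that $G^*_{kl}=0$ when $\max\{k,l\}\ge3$. □

**Lemma 5.7.** *For $1\le k\le K$, the equations*

$$S_{k,k+1}-S_{k+1,k+1}=0,\qquad -S_{k,k+1}-S_{k+1,k+1}=0 \tag{16}$$

*change sign in the unknowns $\rho_1$ and $\rho_3$ of cell $k$, respectively. In Case A, the equation $S_{11}=0$ changes sign in $u_1$.*

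**Proof.** We apply Lemma 5.6. The terms of cells $k$ and $k+1$ other than those containing $\xi_1',\dots,\xi_4'$ of cell $k$ total $O_L(m\omega)$. The drains are bounded by (11). The starter contributes $O_L(N)$, and only for $k=1$. All these amounts are $o(mX)$. By (12),

$$S_{k,k+1}=m(\xi_1'+\xi_2'-\xi_3'-\xi_4')+o(mX),\qquad S_{k+1,k+1}=m\sum_{i\le4}\xi_i'(\rho_i-1)+o(mX).$$

Replace each $\xi_i'$ by its midpoint $X(1+1/\rho_i)/2$. This changes the left sides of (16) by at most $4\cdot0.01\cdot\frac52\cdot\frac{11}4\,mX<0.3\,mX$. After the replacement they equal $mX(F(\rho_1)+o(1))$ and $mX(F(\rho_3)+o(1))$, where

$$F(\rho)=\frac1\rho+\frac1{3-\rho}-3 .$$

Since $F(1/4)=15/11$ and $F(1)=-3/2$, the signs change.

In Case A, cell 1 has input 1 and is the only event open at time 1. By (12), $G_{11}=G^*_{11}-(12+o(1))N_0$. Lemma 5.5 and $N=27LN_0$ complete the proof. □

### 5.7. The line search

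**Lemma 5.8.** *For $1\le k\le K$, the equation $T_k=0$ changes sign in the unknown $Y$ of cell $k$. Moreover, $T_k'>0$.*

**Proof.** Drop the index $k$ from $\alpha,\mu,\omega,\bar Y$. A twin contributes the same amount as its original.

*The main terms.* The bulk contributes a negative amount of order $\alpha\mu n$ to $T_k$, and nothing to $T_k'$. For labels 1 and 2 of cell $k$, (12) gives

$$x^k\dot s+s^k\dot x=-(2+o(1))x,\qquad \dot x\dot s=-(1+o(1))x,$$

where $x$ is the input. By (7) and (6), these labels contribute to each of $T_k$ and $T_k'$ a positive amount

$$\asymp_L\ m\,\alpha^{-1}\omega Y^{1+1/r}\asymp\alpha\mu n\,(Y/\bar Y)^{1+1/r}.$$

The constants here do not depend on $M_2$. For large $M_2$, the main terms therefore have the required signs. It remains to show that all other contributions are $O_L(H^{-\beta}\alpha\mu n)$.

*Other coordinates whose event occupies step $k$.* These have $s\le3$. Each contributes at most a constant times $|\Phi'(w^k/\mu)|\max\{x^{k-1},x^k\}$.

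For labels 3, 4, 5 of cell $k$ and label 5 of cell $k-1$, we have $w^k\gtrsim_L\omega\bar Y^{-\beta}$, and both $x$-values are $\lesssim_L\omega$. For the other labels of cells $k-1$ and $k-2$, we have $w^k\gtrsim\omega$, and both $x$-values are $\lesssim_L\omega\bar Y$. By (8), each of these $O(\alpha N)$ coordinates contributes $O_L(\omega\bar Y/\alpha)$.

In drains we have $w^k\gtrsim\omega$, and (11) bounds the sum of the $x$-values. The total over cells and drains is thus

$$O_L(N\omega\bar Y)=O_L(\alpha\mu n\bar Y^{-1/r})=O_L(H^{-\beta}\alpha\mu n).$$

*Idle coordinates.* These contribute nothing to $T_k'$. Let $(t,i,\nu)$ be idle in step $k$. If it has had no event, it equals the bulk. Otherwise its last event ended with some step $j$, and $|t-t_j|^a\lesssim_L|I_j|$ by Lemma 5.1. In both cases, Lemma 5.2 and (6) show that $x^{k-1}/\mu$ and $x^k/\mu$ are $\lesssim_L(n/N)^{1-\beta}$ and $\gtrsim_L\underline w(t)$, where

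$$\underline w(t)=\min\{1,(1+|t-t_k|)^a/N\}^\beta .$$

The contribution to $T_k$ is $\Phi'(x^k/\mu)\gamma_k(x^{k-1})$. If $x^{k-1}\le\mu$, it is $O_L(\alpha\mu\,\underline w(t)^{-1-2r})$. Otherwise $x^k\ge\mu/2$, and it is $O_L(\alpha\mu(n/N)^{1-\beta})$.

Now $\beta(1+2r)=2-\beta$ and $a(2-\beta)>1$. Summing over $t$ and using (4) gives

$$O_L\big(\alpha\mu(N^{2-\beta}+Rn^{1-\kappa})\big)=O_L(\alpha\mu n/H)$$

for large $n$.

*The starter.* It contributes $O_L(N)$, and only for $k\le3$. For these steps $\alpha\mu n\asymp n/L$, so the contribution is negligible. □

### 5.8. The iteration bounds

**Theorem 5.9.** *Let $\psi$ satisfy (K1)–(K3). Fix $\theta\in(0,1)$, $\tau_0>0$ and $0<\kappa'<(q-1)/(q(q+1))$. There is a constant $C>0$ such that the following hold for all sufficiently large $n$.*

*(A) Let $\tau=\tau_0n$ or $\tau=o(n)$, and let $\varepsilon\le1$. There is an LO problem with $n$ variables and real data on which Algorithm 1, started at $x=s=e$, makes at least $Cn^{(q+1)/(2q)}$ inner iterations in one outer iteration.*

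*(B) Let $\tau=\tau_0n$ and $\exp(-n^{\kappa'})\le\varepsilon\le1$. There is an LO problem with $n$ variables and real data, and a strictly feasible start with $\Psi\le\tau$, for which Algorithm 1 makes at least $Cn^{(q+1)/(2q)}$ inner iterations in every outer iteration. The total is $\Omega(n^{(q+1)/(2q)}\log(n/\varepsilon))$.*

**Proof.** For (A) use Case A. For (B) use Case B with

$$R=1+\left\lceil\frac{\log(n/\varepsilon)}{\log(1/(1-\theta))}\right\rceil=o(n^\kappa).$$

Rescale the interval of each unknown to $[0,1]$. The endpoints depend continuously on unknowns introduced earlier, so all values are continuous functions on a cube. Lemmas 5.3, 5.4, 5.7 and 5.8 assign to each unknown one equation that changes sign in it. By Lemma 2.2, these equations have a common solution.

At this solution, (2) holds for all coordinates. Also $S_{kl}=0$ for $0\le k,l\le K$, except possibly for $S_{11}$ in Case B. Let $k_0=0$ in Case A, and let $k_0$ be the last time of period 0 in Case B. By (15) and Lemma 2.1, the points from time $k_0$ on are strictly feasible for an LO problem and follow its search directions. By Lemmas 5.8 and 4.3, every step is the unique exact line search step.

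It remains to check the stopping test. In Case A we have $x^0=s^0=e$, and the first inner iteration occurs at $\mu=\bar\mu$. The bulk alone keeps $\Psi\ge(n-o(n))\Phi(w_-)>\tau$ throughout the period.

In Case B, fix all constants and let $n\to\infty$. Before every step, the bulk has

$$x_B/\mu\ge w_-+\frac{w_+-w_-}{27L}>w_\tau,$$

so $\Psi>\tau$.

The last step of a period has $\alpha_k\asymp1/L$. After it, every working coordinate has $\Phi(w^k/\mu_k)\lesssim_L(n/N)^{1-\beta}$. This follows from $\Phi(w)\lesssim w^{-r}+w$, Lemma 5.2 and the ranges of the unknowns. By (4), we then have $\Psi=n\Phi(w_-)+o(n)<\tau$. Thus the point at time $k_0$ is an admissible start for $\mu=1$. Moreover, periods $1,\dots,R-1$ are exactly the outer iterations.

Each period has at least $N/2$ steps, and $N\ge\frac13(n/H)^{1/(2-\beta)}$. Since $1/(2-\beta)=(q+1)/(2q)$, the theorem follows. □

Taking $q=3$ and using Lemmas 4.1 and 4.2, we obtain the exact order for the kernel of Li and Zhang.

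**Corollary 5.10.** *Consider Algorithm 1 with the kernel (3), fixed $\theta$ and $\tau=\tau_0n$.*

*(i) From the start $x=s=e$, the worst-case number of inner iterations in one outer iteration is $\Theta(n^{2/3})$.*

*(ii) Over strictly feasible starts with $\Psi\le\tau$, and for $\exp(-n^{1/7})\le\varepsilon\le1$, the worst-case total is $\Theta(n^{2/3}\log(n/\varepsilon))$.*

## 6. Concluding remarks

The exponent $2/3$ in [6] is not an artifact of the default step. Under the conditions of Corollary 5.10(ii), the large-update method with exact line search can exceed the small-update bound by a factor of order $n^{1/6}$.

The examples are asymptotic, and we make no claim about the bit length of their data. From the start $x=s=e$ we have proved the lower bound for one update only, so the factor $\log(n/\varepsilon)$ remains open for that start. The theorem also leaves open whether a rule that plans several steps ahead can achieve a smaller exponent.

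## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM J. Appl. Algebra Geom. 2 (2018) 140–178.

[2] K.M. Anstreicher, On the performance of Karmarkar's algorithm over a sequence of iterations, SIAM J. Optim. 1 (1991) 22–29.

[3] Y.Q. Bai, M. El Ghami, C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, SIAM J. Optim. 15 (2004) 101–128.

[4] A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, Math. Program. 113 (2008) 1–14.

[5] M. El Ghami, Z.A. Guennoun, S. Bouali, T. Steihaug, Interior-point methods for linear optimization based on a kernel function with a trigonometric barrier term, J. Comput. Appl. Math. 236 (2012) 3613–3623.

[6] X. Li, M. Zhang, Interior-point algorithm for linear optimization based on a new trigonometric kernel function, Oper. Res. Lett. 43 (2015) 471–475.

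[7] C. Miranda, Un'osservazione su un teorema di Brouwer, Boll. Un. Mat. Ital. (2) 3 (1940) 5–7.

[8] J. Peng, C. Roos, T. Terlaky, Self-regular functions and new search directions for linear and semidefinite optimization, Math. Program. 93 (2002) 129–171.

[9] M.R. Peyghami, S.F. Hafshejani, L. Shirvani, Complexity of interior-point methods for linear optimization based on a new trigonometric kernel function, J. Comput. Appl. Math. 255 (2014) 74–85.

[10] M.J.D. Powell, On the number of iterations of Karmarkar's algorithm for linear programming, Math. Program. 62 (1993) 153–197.

[11] M.J. Todd, Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, Ann. Oper. Res. 62 (1996) 233–252.
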